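# POSTERIOR CONSISTENCY OF SPECIES SAMPLING NORMAL MIXTURES IN HIGH AND INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pitman-Yor priors with positive discount are generally inconsistent for continuous data, and the usual remedy is to mix them over a normal kernel. We determine how far this remedy extends. For location mixtures with known bandwidths and a standard normal base measure, in any dimension, we give a necessary and sufficient condition for weak consistency, in probability, at all mixing distributions with bounded density relative to the base measure. With a fixed common bandwidth $h$, the dimension must be at most $(2+o(1))\log n/\log(1+h^{-2})$. In a fixed infinite-dimensional model, the base covariance must be Hilbert-Schmidt relative to the noise. With the same base measure, no Gibbs-type prior improves the first threshold, and no species sampling prior improves its order or the second threshold. We also construct an infinite-dimensional normal mixture, with a non-normal base measure, in which every positive discount gives consistency and the Dirichlet process does not.

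*Key words and phrases:* Dirichlet process, high dimension, normal mixture, Pitman-Yor process, posterior consistency, species sampling prior.

## 1. Introduction

A species sampling prior can model the law of the observations, or the mixing distribution behind them. Jang, Lee and Lee (2010) showed that these two uses behave very differently. Used directly, a Pitman-Yor prior with positive discount is inconsistent at every continuous distribution other than its base measure; see also James (2008), De Blasi, Lijoi and Prünster (2013), and Franssen and van der Vaart (2022). Mixed over a univariate normal kernel, it is consistent under mild conditions, by results of Ghosal, Ghosh and Ramamoorthi (1999) and Lijoi, Prünster and Walker (2005). Jang, Lee and Lee therefore recommended it only in mixture form. This paper locates the boundary between their negative result and their recommendation.

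Later theory for normal mixtures includes Wu and Ghosal (2010), Shen, Tokdar and Ghosal (2013), and Bariletto and Walker (2026). It keeps the dimension fixed and rests on the Kullback-Leibler support condition of Schwartz (1965). The closest work to ours is Chandra, Canale and Dunson (2023). They fix the sample size, let the dimension tend to infinity, and give conditions under which the posterior partition degenerates. They conjecture that the problem sets in quickly as the dimension grows. We know of no earlier sharp threshold when the sample size also grows.

We consider location mixtures with known bandwidths and a normal base measure. The true mixing distribution has a bounded density with respect to that measure, so the model is correct and the prior guess is good. Let $J_n(s)$ be the mutual information between an observation and $s$ other observations from its cluster. We prove that a Pitman-Yor mixture with positive discount is consistent at all such truths if and only if $\log n-J_n(s)\to\infty$ for every $s$. When this fails, the posterior has order $n$ clusters along a subsequence, and the inconsistency of the unmixed prior returns. The sufficiency proof does not use Kullback-Leibler support. It covers models in which almost every prior draw is singular to the truth.

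Section 2 sets up the model, and Section 3 treats Pitman-Yor mixtures. Section 4 gives lower bounds for general species sampling priors. Section 5 gives a mixture in which the Dirichlet process is the only inconsistent Pitman-Yor prior with nonnegative discount. Three lemmas are proved in the Appendix.

## 2. Species Sampling Mixtures

### 2.1. The model

Let $\Theta$ and $\mathcal X$ be Polish spaces, and let $\nu$ be a diffuse probability measure on $\Theta$. Write $SSP(p,\nu)$ for the species sampling prior with exchangeable partition probability function $p$ and base measure $\nu$ (Pitman (1996)). For block sizes $\mathbf n=(n_1,\dots,n_k)$ with sum $n$, its prediction probabilities are $p_1(\mathbf n),\dots,p_{k+1}(\mathbf n)$. The Pitman-Yor prior $PY(a,b,\nu)$, with $0\le a<1$ and $b>-a$, has

$$p(\mathbf n)=\frac{\prod_{i=1}^{k-1}(b+ia)}{(b+1)_{n-1}}\prod_{j=1}^k(1-a)_{n_j-1},\qquad p_j=\frac{n_j-a}{b+n},\qquad p_{k+1}=\frac{b+ak}{b+n},$$

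where $(x)_m$ is the rising factorial. The case $a=0$ is the Dirichlet process.

Let $K_\theta$ be a Markov kernel from $\Theta$ to $\mathcal X$, which may depend on $n$, and put $KP=\int K_\theta\,dP(\theta)$. The model is

$$P\sim SSP(p,\nu),\qquad \theta_i\mid P\overset{\rm iid}{\sim}P,\qquad X_i\mid\theta_i\overset{\rm ind}{\sim}K_{\theta_i},\quad i=1,\dots,n. \tag{2.1}$$

We use $\mathbb P$ and $\mathbb E$ for this model and write $X=(X_1,\dots,X_n)$. Ties among the $\theta_i$ define a partition $\pi=\{B_1,\dots,B_k\}$ of $[n]$ into clusters. A cluster of size $s$ has law $m_s=\int K_\theta^s\,d\nu(\theta)$, where powers of measures denote products. Thus $X$ has marginal law

$$M_n=\sum_\pi p(\pi)\bigotimes_{B\in\pi}m_{|B|}.$$

If $\nu(\cdot\mid X_B)$ is the posterior of the parameter of a single cluster $B$, then

$$\mathbb E[P\mid X,\pi]=\sum_{j=1}^kp_j(\mathbf n)\,\nu(\cdot\mid X_{B_j})+p_{k+1}(\mathbf n)\,\nu. \tag{2.2}$$

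The data are in fact i.i.d. from $F=K\mu$, where $\mu$ belongs to

$$\mathcal B=\{\mu:\ \mu\text{ is a probability measure and }\mu\le C\nu\text{ for some }C<\infty\}.$$

The letter $C$ always denotes this bound. We write $\mathbb E_0$ for expectation under $F^n$. Limits of posterior quantities are in $F^n$-probability.

If $F^n\le LM_n$ on the measurable subsets of a set $A$, then any event $\mathcal E$ of the model satisfies

$$\mathbb E_0[\mathbb P(\mathcal E\mid X)1_A(X)]\le L\,\mathbb P(\mathcal E,\ X\in A). \tag{2.3}$$

Let $p(1^n)$ be the probability of the partition into singletons. When it is positive, we may take $L=C^n/p(1^n)$ for every $A$. In particular, the posterior is then uniquely defined $F^n$-almost surely.

### 2.2. Normal location mixtures

In the *normal model*, $\Theta=\mathcal X=\mathbb R^{\mathbb N}$, the measure $\nu$ is the standard normal product measure, and

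$$K_\theta=\bigotimes_{l\ge1}N\big(\sqrt{\rho_l}\,\theta^{(l)},\,1-\rho_l\big),\qquad \rho_l=\rho_{nl}\in[0,1]. \tag{2.4}$$

Up to a rescaling of the data, this is the location mixture with bandwidths $h_l$ given by $\rho_l=1/(1+h_l^2)$. A coordinate with $\rho_l=1$ is observed without mixing. A coordinate with $\rho_l=0$ is uninformative, so finite dimensions are included.

Call coordinate $l$ *visible* if $\liminf_n\rho_{nl}>0$. We assume throughout that the first coordinate is visible. The posterior is *consistent at $\mu$* if

$$\mathbb P(|Pg-\mu g|>\epsilon\mid X)\to0$$

for every $\epsilon>0$ and every bounded continuous function $g$ of finitely many visible coordinates. When all coordinates are visible, this is weak consistency for the product topology.

Under $m_{s+1}$, the mutual information between one observation and the other $s$ is

$$J_n(s)=-\frac12\sum_l\log\Big(1-\frac{s\rho_l^2}{1+(s-1)\rho_l}\Big)\in[0,\infty],\qquad s\ge1.$$

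## 3. Posterior Consistency of Pitman-Yor Mixtures

**Theorem 1.** *Consider the normal model with prior $PY(a,b,\nu)$, $0<a<1$. The posterior is consistent at every $\mu\in\mathcal B$ if and only if*

$$\log n-J_n(s)\to\infty\quad\text{for every }s\ge1. \tag{3.1}$$

*If (3.1) fails, then for every $\mu\in\mathcal B$ there is $\delta>0$ such that $\mathbb P(k\le\delta n\mid X)\to0$ along a subsequence. The posterior is then inconsistent at every $\mu\in\mathcal B$ whose first marginal does not have full support.*

**Theorem 2.** *Consider the normal model with a Dirichlet process prior. Suppose there is $\eta\in(0,1)$ such that, for every $S>0$, $J_n(\lceil S\log n\rceil)\le(1-\eta)\log n$ for all large $n$. Then the posterior is consistent at every $\mu\in\mathcal B$.*

**Example 1 (Vanishing Bandwidth).** Take a fixed dimension $d$ and a common bandwidth $h_n\to0$. Then $J_n(s)=d\log(1/h_n)+O(1)$, so (3.1) says $nh_n^d\to\infty$. The unmixed prior is the case $h_n=0$.

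**Example 2 (Growing Dimension).** Fix $\rho=1/(1+h^2)\in(0,1)$. Let $\rho_l=\rho$ for $l\le d_n$ and $\rho_l=0$ otherwise, where $d_n\ge2$. As $s\to\infty$, $J_n(s)/d_n$ increases strictly to $-\frac12\log(1-\rho)$. Hence (3.1) is equivalent to

$$\limsup_n\frac{d_n}{\log n}\le d^*,\qquad d^*=\frac{2}{-\log(1-\rho)}=\frac2{\log(1+h^{-2})}.$$

Theorem 2 applies when the inequality is strict.

**Example 3 (Functional Data).** Let $\rho_l=t_l/(1+t_l)$ be free of $n$, where $0<t_l<\infty$. The $t_l$ are the eigenvalues of the base covariance relative to the noise covariance. Then (3.1) is the Hilbert-Schmidt condition $\sum t_l^2<\infty$. Under it, $J_n(s)=o(s)$ as $s\to\infty$, by (A.1) below and dominated convergence. So Theorem 2 also applies.

**Remark 1.** In Example 3, suppose that $\sum t_l^2<\infty=\sum t_l$. Then $\sum\rho_l(\theta^{(l)})^2=\infty$ for $\nu$-almost every $\theta$, and $K_\theta\perp m_1$ by the theorem of Kakutani (1948). Thus $KP\perp F$ with prior probability one. Every Kullback-Leibler neighborhood of $F$ has prior mass zero, yet the posterior is consistent.

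**Remark 2.** Dai, Cullina and Kiyavash (2019) compare the mutual information of a pair with $\log n$ in the alignment of Gaussian databases. Here pairs do not suffice. In Example 2, the condition for any single $s$ gives the wrong constant.

Sufficiency comes from a result for arbitrary kernels and base measures. Let $\ell_s$ be the density of $m_{s+1}$ with respect to $m_s\otimes m_1$, set equal to $\infty$ on a null set carrying the singular part. Put $\ell_0=1$ and

$$\beta_n(s,T)=m_{s+1}(\ell_s>T).$$

**Proposition 3.** *Consider (2.1) with prior $PY(a,b,\nu)$. Assume one of the following.*

(a) *$a>0$, and $\beta_n(s,\epsilon n)\to0$ for all $s$ and all $\epsilon>0$.*

(b) *$a=0$, and for some $\eta\in(0,1)$ and every $S>0$, $\max_{s\le S\log n}\beta_n(s,n^{1-\eta})=o(1/\log n)$.*

*Then, for every $\mu\in\mathcal B$, all measurable $\varphi_n:\mathcal X\to[-1,1]$ and every $\epsilon>0$,*

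$$\mathbb P(|KP\varphi_n-F\varphi_n|>\epsilon\mid X)\to0.$$

The proofs use three lemmas. Set $\lambda_n=1$ if $a>0$ and $\lambda_n=\log n$ if $a=0$.

**Lemma 1.** *Let $p$ be the partition probability function of $PY(a,b,\nu)$. For each $\epsilon>0$ there is $\delta>0$ such that, for large $n$, the law $q$ of any exchangeable partition of $[n]$ with at most $\delta n/\lambda_n$ blocks satisfies $q\le e^{\epsilon n}p$.*

The next lemma is a version of the soft covering lemma of Wyner (1975) and Han and Verdú (1993).

**Lemma 2.** *Let $\vartheta_1,\dots,\vartheta_N$ be i.i.d. from $\mu\in\mathcal B$. Given these, let $Y_j$ be independent samples of sizes $s_j\ge0$ from $K_{\vartheta_j}$, and put $Q_j=E[K_{\vartheta_j}\mid Y_j]$. For $T\ge1$,*

$$E\Big\|\frac1N\sum_jQ_j-F\Big\|_{TV}\le\frac CN\sum_j\beta_n(s_j,T)+\sqrt{\frac{CT}N}.$$

**Lemma 3.** *In the normal model put $D=\sum_l\rho_l^2$. If $D=\infty$ or some $\rho_l=1$, then $J_n\equiv\infty$ and $m_2\perp m_1^2$. Otherwise $J_n$ is finite, $m_r$ is equivalent to $m_1^r$, and the following hold for $s\ge1$ and $r\ge2$.*

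(i) *$D/\{2(s+1)^2\}\le J_n(s+1)-J_n(s)\le D$.*

(ii) *Under $m_{s+1}$, the variable $\xi=\log\ell_s-J_n(s)$ has mean zero and variance at most $sD$. Also $Ee^{u\xi}\le e^{u^2J_n(s)}$ for $|u|\le1$.*

(iii) *With $H_r=\sum_{s=1}^{r-1}J_n(s)$ and $\kappa_l=\rho_l/\{1+(r-1)\rho_l\}$,*

$$\log\frac{dm_r}{dm_1^r}=H_r-U(x_1,\dots,x_r)+\sum_{i=1}^rV(x_i),$$

*where*

$$U=\frac r2\sum_l\kappa_l\Big\{\frac{\sum_i(x_i^{(l)}-\bar x^{(l)})^2}{1-\rho_l}-(r-1)\Big\},\qquad V(x)=\frac{r-1}2\sum_l\kappa_l\{(x^{(l)})^2-1\}.$$

*Both $U$ under $K_\theta^r$, for any $\theta$, and $V$ under $m_1$ have mean zero and variance at most $r^3D$.*

**Proof of Proposition 3.** We show that, for every $c>0$ and all sets $A_n$,

$$M_n(A_n)\le e^{-cn}\text{ for large }n\quad\Longrightarrow\quad F^n(A_n)\to0. \tag{3.2}$$

The use of such a property in place of Kullback-Leibler support goes back to Barron (1988). To see that it suffices, let

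$$\mathcal E=\{|KP\varphi_n-F\varphi_n|>\epsilon\},\qquad A=\Big\{\Big|n^{-1}\sum_i\varphi_n(X_i)-F\varphi_n\Big|\le\epsilon/2\Big\}.$$

Hoeffding's inequality gives $F^n(A)\to1$ and $\mathbb P(\mathcal E,X\in A)\le2e^{-n\epsilon^2/8}$. Now apply (3.2) to $A\cap\{\mathbb P(\mathcal E\mid X)>e^{-n\epsilon^2/16}\}$.

To prove (3.2), let $N=\lfloor\delta n/\lambda_n\rfloor$, and let $\mathcal S$ be the family of subsets of $[n]$ of size $n-N$. By Lemma 1, we can fix $\delta>0$ so small that, for large $n$,

$$|\mathcal S|\le e^{cn/8}\qquad\text{and}\qquad C^{2N}q\le e^{cn/4}p \tag{3.3}$$

for every exchangeable partition law $q$ with at most $2N$ blocks.

*Step 1: a coupling.* Draw $\vartheta_1,\dots,\vartheta_N$ i.i.d. from $\mu$ and labels $z_1,\dots,z_n$ i.i.d. uniform on $[N]$. Then draw $X_i'\sim K_{\vartheta_{z_i}}$ independently. Given $(z_t,X'_t)_{t<i}$, the law of $X_i'$ is the average $N^{-1}\sum Q_j$ of Lemma 2, where $s_j$ counts the earlier labels equal to $j$. Each $s_j$ is binomial with mean at most $2\lambda_n/\delta$.

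The expected total variation distance from this conditional law to $F$ is $o(1/\lambda_n)$, uniformly in $i$. Under (a), the $s_j$ are tight, and we apply Lemma 2 with $T=\epsilon'n$ for arbitrarily small $\epsilon'$. Under (b), we take $T=n^{1-\eta}$. A Chernoff bound shows that $s_j>S\log n$ has probability at most $1/n$ when $S$ is large.

We now couple sequentially, as in Marton (1986). At step $i$, draw $(X_i',X_i)$ from a maximal coupling of the conditional law above and $F$. Then draw $z_i$ from its conditional law given $X'_i$ and $(z_t,X'_t)_{t<i}$. This produces $X\sim F^n$, and the expected number of $i$ with $X_i\ne X_i'$ is $o(N)$. With probability tending to one, $X$ and $X'$ therefore agree on some $\Gamma\in\mathcal S$.

*Step 2: redrawing observations.* For $\Gamma\in\mathcal S$, let $f_\Gamma(x)$ be the probability that $x$ falls in $A_n$ after its entries outside $\Gamma$ are redrawn independently from $F$. Since $f_\Gamma(X)$ is the conditional probability of $A_n$ given $X_\Gamma$,

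$$\Pr\Big(X\in A_n,\ \min_\Gamma f_\Gamma(X)<e^{-cn/4}\Big)\le|\mathcal S|e^{-cn/4}\to0.$$

Let $Q^*$ be the law of $X'$ after redrawing outside a uniformly chosen $\Gamma$. Treat each redrawn entry as a singleton. Then $Q^*$ is a mixture over an exchangeable partition with at most $2N$ blocks. Given the partition, the blocks are independent, and a block of size $s$ has law $\int K_\theta^s\,d\mu\le Cm_s$. So (3.3) gives $Q^*\le e^{cn/4}M_n$, and

$$\Pr\Big(\max_\Gamma f_\Gamma(X')\ge e^{-cn/4}\Big)\le e^{cn/4}|\mathcal S|\,Q^*(A_n)\le e^{-3cn/8}.$$

If $X$ and $X'$ agree on $\Gamma$, then $f_\Gamma(X)=f_\Gamma(X')$. Step 1 and the last two displays thus prove (3.2). ∎

**Proof of Theorem 2 and of sufficiency in Theorem 1.** Under (3.1), $x_n=\log(\epsilon n)-J_n(s+1)\to\infty$. Lemma 3 and Chebyshev's inequality give

$$\beta_n(s,\epsilon n)\le\frac{sD}{[x_n+D/\{2(s+1)^2\}]^2}\le\frac{s(s+1)^2}{2x_n}\to0,$$

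which is (a). Under the hypothesis of Theorem 2, Lemma 3(ii) with $u=\eta/4$ gives $\beta_n(s,n^{1-\eta/2})\le n^{-\eta^2/16}$ for $s\le S\log n$. This is (b).

Apply Proposition 3 to the real and imaginary parts of $\varphi_n(x)=\exp(\mathrm i\sum_lu_lx^{(l)}/\sqrt{\rho_l})$, where the sum runs over a fixed finite set of visible coordinates. Here $K_\theta\varphi_n$ equals $\exp(\mathrm i\sum_lu_l\theta^{(l)})$ times a factor that is free of $\theta$ and bounded away from zero. So the characteristic function of this marginal of $P$ converges in probability, at every point, to that of $\mu$. The $L^1$ distance between characteristic functions with a normal weight metrizes weak convergence. Dominated convergence completes the proof. ∎

**Proof of necessity in Theorem 1.** If (3.1) fails, there are $s$ and $c_0$ with $J_n(s)\ge\log n-c_0$ along a subsequence, to which we restrict. If $J_n(s)=\infty$, then $m_2$ is carried by a set that almost surely contains no pair of observations. The posterior then has $k=n$. We may therefore suppose that $J_n(s)$ is finite.

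By Lemma 3(i), $J_n(t)\ge J_n(s)-sD$ for $1\le t<s$, and $J_n(t)\ge J_n(s)+D/\{2(s+1)^2\}$ for $t>s$. Hence there is $r\ge2$, depending only on $s$, such that

$$H_r\ge(r-1)(\log n-c_0)+D. \tag{3.4}$$

Since $a>0$, we have $p(1^n)\ge c_1^n$ with $c_1=\inf_{i\ge1}(b+ia)/(b+i)>0$. Fix $\Lambda$ so large that $\tau=r^3/\Lambda^2$ satisfies

$$C\tau\le\frac1{32},\qquad\frac{2C}{c_1}\big(4\tau^{1/(4r)}\big)^{1/8}<1. \tag{3.5}$$

Call $r$ points *tight* if $U\le\Lambda\sqrt D$, and call a point *regular* if $V\ge-\Lambda\sqrt D$. By Lemma 3(iii), a sample of size $r$ from any $K_\theta$ fails to be tight with probability at most $\tau$. A point from $F$ fails to be regular with probability at most $C\tau$.

*Step 1: the data contain few tight sets.* On tight $r$-tuples of regular points,

$$\frac{dm_r}{dm_1^r}\ge\exp\{H_r-(r+1)\Lambda\sqrt D\}.$$

The function $D-(r+1)\Lambda\sqrt D$ is bounded below in $D$. By (3.4) and $F\le Cm_1$, these tuples have $F^r$-probability at most $C_1n^{1-r}$, with $C_1$ free of $n$.

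For $\Gamma\subset[n]$, let $t(\Gamma)$ count the $r$-subsets of $\Gamma$ whose observations are tight. Put

$$Y=\min_{\Gamma\subset[n]}\Big\{n-|\Gamma|+\frac{t(\Gamma)}{32C_1}\Big\}.$$

Taking $\Gamma$ to index the regular points shows that $\mathbb E_0Y\le n/16$. Changing one observation changes $Y$ by at most one, because its index can be removed from $\Gamma$. By the bounded differences inequality (McDiarmid (1989)), $A_n=\{Y\le n/8\}$ satisfies $F^n(A_n)\to1$. On $A_n$ there is a set $\Gamma$ with

$$n-|\Gamma|\le n/8,\qquad t(\Gamma)\le4C_1n. \tag{3.6}$$

*Step 2: few clusters would produce many tight sets.* Since $r\ge2$, we can choose an integer $v$ such that $\binom{rv}{r}\ge64C_1R$, where $R=2rv$. Set $\delta=1/(2R)$.

Condition on latent values $\theta_1,\dots,\theta_n$ with $k\le\delta n$. We can form at least $(n-Rk)/R\ge n/(2R)$ disjoint groups of $R$ indices, each with a common latent value. Call a group *bad* if it has a subset of size $rv$ at least half of whose $r$-subsets are not tight.

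Suppose (3.6) holds. At most $n/(4R)$ groups have more than $R/2$ indices outside $\Gamma$. At most $n/(8R)$ groups $G$ have $t(G\cap\Gamma)\ge\frac12\binom{rv}r$. All other groups are bad, so at least $n/(8R)$ groups are bad on $A_n$.

To bound the probability of a bad group, we use the averaging argument of Hoeffding (1963). Fix $rv$ indices in the group, and let $W$ be the proportion of their $r$-subsets that are not tight. Then $vW$ is the average, over all splittings into $v$ disjoint $r$-sets, of the number of these sets that are not tight. Jensen's inequality gives $E\tau^{-vW}\le2^v$, so $\Pr(W\ge1/2)\le2^v\tau^{v/2}$. A group is therefore bad with probability at most

$$2^R2^v\tau^{v/2}\le\big(4\tau^{1/(4r)}\big)^R.$$

The groups are conditionally independent, and there are at most $2^n$ collections of groups. Consequently

$$\mathbb P(k\le\delta n,\ X\in A_n)\le2^n\big(4\tau^{1/(4r)}\big)^{n/8}.$$

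Now (2.3), with $L=(C/c_1)^n$, and (3.5) give $\mathbb P(k\le\delta n\mid X)\to0$.

Finally, suppose the first marginal of $\mu$ does not have full support. Take a bounded continuous function $g\ge0$ of the first coordinate with $\mu g=0<\nu g$. By (2.2),

$$\mathbb E[Pg\mid X]\ge\nu g\cdot\mathbb E\Big[\frac{b+ak}{b+n}\,\Big|\,X\Big]\ge a\delta\,\nu g-o_P(1).$$

This rules out consistency. ∎

## 4. Inconsistency of General Species Sampling Mixtures

The last proof uses two features of a positive discount. The partition into singletons is only exponentially unlikely, and many clusters force weight onto $\nu$. The Dirichlet process has neither feature, so other priors might be expected to tolerate higher dimensions. The next theorem limits that possibility. Its sharpest part assumes that

$$p_j(\mathbf n)\le A_0\,n_j/n\quad\text{for all }\mathbf n\text{ and }j\le k, \tag{4.1}$$

for some constant $A_0$.

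**Theorem 4.** *Consider the normal model with any prior $SSP(p,\nu)$. Let $\mu\in\mathcal B$ be the product measure whose first marginal is uniform on $[-1,1]$ and whose other marginals are standard normal. The posterior is inconsistent at $\mu$ in each of the following cases.*

(i) *In Example 3, $\sum t_l^2=\infty$, and $p(1^n)>0$ for all $n$.*

(ii) *In Example 2, $\limsup d_n/\log n>2/\rho$.*

(iii) *In Example 2, $\limsup d_n/\log n>d^*$, and (4.1) holds.*

**Remark 3.** The condition on $p(1^n)$ in (i) only makes the question meaningful. If $p(1^n)=0$, then $F^n\perp M_n$, and the posterior is undefined on the data.

**Example 4 (Gibbs-Type Priors).** For these priors, $p_1,\dots,p_k$ are proportional to $n_1-a,\dots,n_k-a$ for a fixed $a<1$ (Gnedin and Pitman (2006)). Their sum is at most one, so $p_j\le(n_j-a)/(n-ak)$. Hence (4.1) holds with $A_0=\max\{1-a,(1-a)^{-1}\}$. This covers the Dirichlet, normalized inverse-Gaussian and normalized generalized gamma processes. The threshold $d^*$ attained in Theorem 1 is thus optimal in the whole Gibbs class.

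**Proof of Theorem 4.** Suppose the posterior is consistent, and write $\bar E=\mathbb E_0\mathbb E[\,\cdot\mid X]$. For a cluster $B$ of size $s$, coordinate $l$ of $\nu(\cdot\mid X_B)$ is

$$N\Big(\frac{s\sqrt{\rho_l}\,\bar X_B^{(l)}}{1-\rho_l+s\rho_l},\ \frac{1-\rho_l}{1-\rho_l+s\rho_l}\Big). \tag{4.2}$$

Fix $R\ge2$. For $l=1$ and $s<R$, the variance is bounded below. This law therefore gives $\{|u|\ge2\}$ a probability bounded away from zero, and so does $N(0,1)$. Consistency and (2.2) imply

$$\bar EW_R\to0,\qquad\text{where }W_R=p_{k+1}+\sum_{j:\,n_j<R}p_j. \tag{4.3}$$

In case (i), Lemma 3 forces $k=n$. Then $W_2=1$, a contradiction.

In the other cases, pass to a subsequence on which $d_n/\log n$ tends to its upper limit. Put $d=d_n-1$, and let $Z_i\in\mathbb R^d$ consist of coordinates $2,\dots,d_n$ of $X_i$. Under the truth, the $Z_i$ are i.i.d. standard normal. Define

$$T_R=\sum_{j:\,n_j\ge R}p_j\,\frac{|\bar Z_{B_j}|^2}{d}.$$

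Both the model and the truth are invariant under permutations of these $d$ coordinates. Let $g_L(\theta)=(\theta^{(2)})^2\wedge L$. Averaging (2.2) over the coordinates and using (4.2), we get

$$\bar E\,Pg_L\le L\,\bar EW_R+\frac1{R\rho}+\bar E\big[L\wedge(T_R/\rho)\big]. \tag{4.4}$$

We claim there is $\eta\in(0,\rho)$ such that, for every large fixed $R$,

$$\max_\pi T_R\le\rho-\eta+o_P(1). \tag{4.5}$$

Given the claim, take $R>1/\eta$ and let $n\to\infty$ in (4.4). We obtain $\mu g_L\le1-(\eta-1/R)/\rho$ for all $L$. This is impossible, because $\mu g_L\to1$ as $L\to\infty$.

*Case (ii).* For $|B|=R$, the vector $\sqrt R\,\bar Z_B$ is standard normal. Gaussian concentration and a union bound show that, with probability at least $1-1/n$, all such $B$ satisfy

$$\frac{|\bar Z_B|}{\sqrt d}\le\frac1{\sqrt R}+\Big\{\frac{2(1+1/R)\log n}{d}\Big\}^{1/2}.$$

The mean of a larger set is the average of the means of its $R$-subsets, so it obeys the same bound. Since $\lim2\log n/d<\rho$, (4.5) follows.

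*Case (iii).* Put $e_i=|Z_i|^2/d-1$ and $\tilde\rho=\rho+(1-\rho)/R$. Apply Lemma 3(iii) to these $d$ coordinates alone, with $r=R$. For $|B|=R$, it simplifies to

$$\log\frac{dm_R}{dm_1^R}(Z_B)=H_R+\frac{Rd\rho}{2(1-\rho)\tilde\rho}\Big\{\frac{|\bar Z_B|^2}d-\tilde\rho\,(1+\bar e_B)\Big\}.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$, the left side is at most $(R+1)\log n$ for all such $B$. As $R\to\infty$, we have $H_R/(Rd)\to1/d^*$ and $\tilde\rho\to\rho$. By assumption, $\lim\log n/d<1/d^*$. Hence there is $\eta\in(0,\rho)$ such that, for large $R$ and $n$, on this event

$$\frac{|\bar Z_B|^2}d\le\rho-\eta+\frac1{|B|}\sum_{i\in B}|e_i|$$

whenever $|B|=R$. Convexity and averaging over $R$-subsets extend the inequality to $|B|\ge R$. By (4.1),

$$\max_\pi T_R\le\rho-\eta+\frac{A_0}n\sum_{i=1}^n|e_i|.$$

Since $\mathbb E_0|e_i|\le\sqrt{2/d}\to0$, this proves (4.5). ∎

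## 5. A Mixture in Which Only the Dirichlet Process Fails

Without mixing, $a=0$ is the only discount in $[0,1)$ that gives consistency at all distributions (Jang, Lee and Lee (2010)). Mixing can reverse this conclusion. The Dirichlet process is already known to fail for some indirectly observed data; see the account of Pruitt's example in Ghosh, Hjort, Messan and Ramamoorthi (2006). In the model below, every positive discount repairs the failure.

**Theorem 5.** *Let $K_\theta=\bigotimes_lN(\theta^{(l)},1)$ on $\mathbb R^{\mathbb N}$. There is a diffuse probability measure $\nu$, free of $n$, with the following properties.*

(i) *For all $0<a<1$ and $b>-a$, the posterior under $PY(a,b,\nu)$ is weakly consistent, in probability, at every $\mu\in\mathcal B$.*

(ii) *For all $b>0$, the posterior under $PY(0,b,\nu)$ is inconsistent at $\mu=\nu$.*

**Proof.** Divide the coordinates after the first into blocks of sizes $L_j=\lceil\exp(e^{2j^2})\rceil$, $j\ge1$. Put $\alpha_j=(j^{-1}\log L_j)^{1/2}$. Under $\nu$, let $\theta^{(1)}$ be uniform on $[-1,1]$. If $\theta^{(1)}\le0$, all other coordinates are zero. If $\theta^{(1)}>0$, block $j$ has exactly one nonzero entry, equal to $\alpha_j$, at a uniform position chosen independently for each block. Let $\gamma$ be the standard normal product measure.

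(i) Restrict to the first coordinate and finitely many blocks, and let $\theta,\theta'$ be independent draws from $\nu$. The density of $m_r$ with respect to $\gamma^r$ has second moment

$$Ee^{r\langle\theta,\theta'\rangle}\le e^r\prod_{j\ge1}\big(1+L_j^{r/j-1}\big)<\infty.$$

By martingale convergence, $m_r$ has a density in $L^2(\gamma^r)$. The part $\{\theta^{(1)}\le0\}$ shows that also $\gamma^r\ll m_r$. Thus $\ell_s$ is finite almost surely and free of $n$, so Proposition 3(a) applies. Consistency follows through characteristic functions, as in Section 3.

(ii) Here $F=m_1$, and $C_0=\int(dF/d\gamma)^2d\gamma<\infty$. Let $j=\lceil\sqrt{\log n}\,\rceil$ and $R=16j$. Then $L_j\ge e^{n^2}$ and $\exp(-R\alpha_j^2/8)=L_j^{-2}$.

Let $A$ be the event that every set of $R$ observations has mean at most $\alpha_j/2$ in every coordinate of block $j$. A union bound gives $\gamma^n(A^c)\le n^R/L_j$. By the Cauchy-Schwarz inequality, $F^n(A^c)\le(C_0^nn^R/L_j)^{1/2}\to0$.

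Let $\mathcal E$ be the event that some cluster with $\theta^{(1)}>0$ has at least $R$ members. Given the latent values, select $R$ such members and their nonzero coordinate in block $j$. The normal tail bound gives $\mathbb P(\mathcal E,X\in A)\le L_j^{-2}$. Since $p(1^n)\ge e^{-O(n\log n)}$, (2.3) yields

$$\mathbb P(\mathcal E\mid X)\to0. \tag{5.1}$$

Next, consider the term of $M_n$ with a single cluster and $\theta^{(1)}\le0$. It shows that

$$\frac{dM_n}{d\gamma^n}\ge\frac12(1+b)^{-n}\exp\Big(-\sum_i|X_i^{(1)}|-\frac n2\Big).$$

Under $F^n$, the ratio $dF^n/d\gamma^n$ has mean $C_0^n$. Hence, for some constant $c$, $F^n\le e^{cn}M_n$ on a set whose $F^n$-probability tends to one.

Under the Dirichlet prior, $k$ is a sum of independent indicators with total mean $O(\log n)$. So $\mathbb E\,n^{k/2}\le\exp\{O(\sqrt n\log n)\}$, and for each $\epsilon>0$,

$$\mathbb P(k\ge\epsilon n/R)\le\exp\Big\{O(\sqrt n\log n)-\frac{\epsilon n\log n}{2R}\Big\}.$$

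Since $\log n/R\to\infty$, (2.3) gives $\mathbb P(k\ge\epsilon n/R\mid X)\to0$. Together with (5.1), this shows that at most $\epsilon n$ latent values have a positive first coordinate, with posterior probability tending to one. The Dirichlet prediction rule then gives $\mathbb E[P(\theta^{(1)}>0)\mid X]\to0$. The set $\{\theta^{(1)}>0\}$ is open and has true mass $1/2$, so the posterior is inconsistent. ∎

## 6. Conclusion

For known bandwidths, a normal base measure and truths in $\mathcal B$, normal mixing repairs the Pitman-Yor prior exactly when (3.1) holds. At a fixed common bandwidth, this allows only logarithmically many dimensions, and no other species sampling prior with that base measure allows a larger order. A positive discount makes additional clusters cheap. This causes the inconsistency of the unmixed prior, and it is also what gives consistency in Theorem 5.

We have not settled the boundary case $\limsup d_n/\log n=d^*$ for the Dirichlet process. For priors violating (4.1), the range between $d^*$ and $2/\rho$ remains open. Finite mixtures lie outside $\mathcal B$, so our lower bounds do not apply to such truths.

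## Appendix

**Proof of Lemma 1.** At least $n!/(k!\prod n_j!)$ partitions have the same block sizes as $\pi$. Exchangeability gives $q(\pi)\le k!\prod n_j!/n!$.

In the formula for $p$, use

$$(1-a)_{m-1}\ge(1-a)\frac{m!}{m^2},\qquad\prod_jn_j\le(n/k)^k,\qquad(b+1)_{n-1}\le n^{O(1)}n!.$$

For some $c>0$, the product $\prod_{i<k}(b+ia)$ is at least $c^kk!/n$ if $a>0$, and at least $c^kk!/n^k$ if $a=0$. Therefore

$$\log\frac{q(\pi)}{p(\pi)}\le O(\log n)+k\big\{O(1)+2\log(n/k)+1_{\{a=0\}}\log n\big\}.$$

For small $\delta$ and $k\le\delta n/\lambda_n$, this is at most $O(\log n)+O(\delta\log(1/\delta))\,n$. ∎

**Proof of Lemma 2.** Fix $j$ and write $s=s_j$. The joint law of $Y_j$ and one further draw from $K_{\vartheta_j}$ is at most $Cm_{s+1}$. Its restriction to $\{\ell_s\le T\}$ thus has a density $\psi(y,x)\le CT$ with respect to $m_s\otimes m_1$.

Let $w$ be the $m_s$-density of $Y_j$, so that $\int\psi(y,x)\,dm_1(x)\le w(y)$. The restriction of $Q_j$ to $\{x:\ell_s(Y_j,x)\le T\}$ has $m_1$-density $g_j=\psi(Y_j,\cdot)/w(Y_j)$, and

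$$E\int g_j^2\,dm_1=\iint_{w>0}\frac{\psi^2}{w}\,dm_1\,dm_s\le CT.$$

By independence and the Cauchy-Schwarz inequality,

$$E\int\Big|N^{-1}\sum_j(g_j-Eg_j)\Big|\,dm_1\le\sqrt{CT/N}.$$

The discarded part of $Q_j$ has expected mass at most $C\beta_n(s_j,T)$. Since $EQ_j=F$ and total variation distance is half the variation norm, the triangle inequality gives the result. ∎

**Proof of Lemma 3.** Under $m_r$ the coordinates are independent. In coordinate $l$, the $r$ observations are jointly normal with mean zero, unit variances and common correlation $\rho_l$. The statements about singularity and equivalence follow from Kakutani's theorem. In the equivalent case, the log density is the almost surely convergent sum of the coordinatewise log densities.

Put $c_l=s\rho_l^2/\{1+(s-1)\rho_l\}$. Then

$$\rho_l^2\le c_l\le s\rho_l^2,\qquad1-c_l=\frac{(1-\rho_l)(1+s\rho_l)}{1+(s-1)\rho_l}.$$

This determines when $J_n$ is finite, and in that case gives

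$$J_n(s+1)-J_n(s)=-\frac12\sum_l\log\Big(1-\frac{\rho_l^2}{(1+s\rho_l)^2}\Big). \tag{A.1}$$

Part (i) follows because $x\le-\log(1-x)\le2x$ on $[0,1/4]$.

In coordinate $l$, the last observation depends on the first $s$ only through their sum, with which it has correlation $\sqrt{c_l}$. Diagonalizing this bivariate normal law gives

$$\xi=\tfrac12\sum_l\sqrt{c_l}\,(\zeta_l^2-\zeta_l'^2),$$

where all $\zeta_l,\zeta'_l$ are independent standard normal variables. The variance is $\sum c_l\le sD$. Since $1-u^2c_l\ge(1-c_l)^{u^2}$ for $|u|\le1$,

$$Ee^{u\xi}=\prod_l(1-u^2c_l)^{-1/2}\le e^{u^2J_n(s)}.$$

This proves (ii).

For (iii), the correlation matrix in coordinate $l$ has eigenvalue $1+(r-1)\rho_l$ on constant vectors and $1-\rho_l$ on their orthogonal complement. The log density ratio in that coordinate is therefore

$$-\frac12\log\big[(1-\rho_l)^{r-1}\{1+(r-1)\rho_l\}\big]-\frac{r\kappa_l}{2}\,\frac{\sum_i(x_i^{(l)}-\bar x^{(l)})^2}{1-\rho_l}+\frac{(r-1)\kappa_l}2\sum_i(x_i^{(l)})^2.$$

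The first terms sum to $H_r$, and the centering constants in $U$ and $\sum_iV(x_i)$ cancel. Under $K_\theta^r$, the terms in braces in $U$ are independent centered $\chi^2_{r-1}$ variables. Under $m_1$, those in $V$ are independent centered $\chi^2_1$ variables. Since $\kappa_l\le\rho_l$, both series converge almost surely and have the stated moments. ∎
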